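# Empirical Likelihood Intervals for Simulation Input Uncertainty without Non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the confidence interval obtained by minimizing and maximizing a simulation performance measure over an empirical likelihood ball, when the influence functions vanish or nearly vanish. Provided that no observation is used twice within a run, the usual chi-square calibration remains asymptotically valid for every square-integrable model, at every confidence level of at least 50%. This validity is not uniform, and we determine the worst-case coverage exactly in terms of zeros of Hermite polynomials. At the 95% level it is 94.6% when a run uses two input variates and 83.0% when it uses three, and it decays exponentially in the run length. A margin of larger order than $n^{-3/2}$, where $n$ is the data size, restores 94.6% for every run length. The proofs rest on two dimension-free bounds on the distance from a Gaussian vector to the zero set of a polynomial.

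## 1. Introduction

The input distributions of a stochastic simulation are usually estimated from data, and a confidence interval (CI) for the output must account for the resulting error. Standard constructions start from a first-order expansion of the performance measure, whose coefficients are the influence functions.

Lam and Qian (2017) proposed a construction by optimization. They place probability weights on the data, constrain their empirical likelihood (EL) by a $\chi^2_1$ quantile, and take the smallest and largest values of the reweighted performance measure. Their Theorem 7 shows that this interval is asymptotically exact if some influence function has positive variance. They describe this assumption as essential for asymptotic normality. It fails whenever the true inputs are a stationary point of the performance measure, as for a squared deviation from a target that is being met.

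However, the definition of their interval involves neither an influence function nor a normal approximation. In this paper, we ask what the interval covers when the assumption is removed. The estimation error may then be a Gaussian polynomial of any degree, with infinitely many unknown coefficients.

Our first answer is that degeneracy does no harm to a fixed model. The interval can fail, but the cause is that resampling lets a run use the same observation twice. Once such ties are excluded, the interval is asymptotically valid for every model with a finite second moment. Its length also shrinks at the rate of the estimation error, with no knowledge of the order of degeneracy. When each input is used once per run, as in a stochastic activity network, there are no ties and the result applies to the original interval.

Our second answer concerns nearly degenerate models, in which terms of several orders compete. Here coverage is lost, and we find exactly how much. If a run uses $2k-1$ variates, the least favorable law of the EL statistic is a noncentral $\chi^2_1$. Its noncentrality is the square of the largest zero of the $k$-th Hermite polynomial. We also solve the even case, and determine how the worst case improves when a margin is added to the interval.

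Our main technical step is to express coverage as the probability that a Gaussian vector lies near the zero set of a mean-zero polynomial. For a fixed model, the polynomial is an eigenfunction of the Ornstein–Uhlenbeck operator, so its regions of constant sign are thin. For a general polynomial, we decompose the Gaussian measure into one-dimensional Gaussian measures under which the mean remains zero. Quadrature then solves the resulting extremal problem.

Section 2 reviews related work. Section 3 states the procedure and its guarantees, and Section 4 develops the underlying theory. Section 5 gives examples and comparisons. The proofs are in the Appendix.

## 2. Related Literature

Three areas are relevant. The first is input uncertainty and EL. Cheng and Holland (1997) and Barton and Schruben (2001) study the delta method and the bootstrap for simulation outputs. Chi-square limits for EL go back to Owen (1990). They were developed for U-statistics by Wood et al. (1996) and Jing et al. (2008), and for differentiable functionals by Duchi et al. (2021). He and Lam (2021) obtain Bartlett corrections, and Namkoong (2026) treats directionally differentiable functionals. These theories rest on a nonzero first-order term. Finite-sample validity of EL was recently proved for a nonnegative mean, which is a linear functional (Ming et al. 2026, Zhu and Duchi 2026).

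The second is inference under degeneracy. Degenerate U-statistics have Gaussian polynomial limits (Rubin and Vitale 1980), and the bootstrap must be modified for them (Arcones and Giné 1992). Matsushita and Otsu (2021) correct jackknife EL in regimes where the quadratic term is asymptotically normal. Menzel (2021) and LeMinh (2026) study uniform inference for exchangeable arrays. Maurer and Pontil (2018) give finite-sample intervals for bounded kernels, with an additive term of order $1/n$.

In parametric models, Drton (2009) shows that chi-square calibration of a likelihood ratio can fail at singular points. Andrews and Mikusheva (2016) bound minimum-distance statistics through curvature, and Bei and Navjeevan (2026) study them near points where a gradient vanishes. Our bounds need no curvature condition, and they hold for every degree and dimension. To our knowledge, neither the validity of uncorrected EL at all orders of degeneracy nor its exact worst-case coverage was known.

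The third area supplies our tools. Theorem 4 adapts the test-function method of Gromov and Milman (1983), which Funano and Sakurai (2019) used to show concentration around nodal sets on manifolds. Proposition 4 is a discrete form of the stochastic localization of Eldan (2013). The idea of steering that process to preserve a constraint appears in Klartag (2018) and Eldan et al. (2022). We include a proof of the version we need.

## 3. Optimization-based Confidence Intervals without Non-degeneracy

### 3.1. Problem Setting

The performance measure is

$$Z^*=\mathbb E[h(\mathbf X_1,\ldots,\mathbf X_m)],$$

where $\mathbf X_i$ consists of $T_i$ i.i.d. variates from $P_i$, and the $m$ inputs are independent. The run lengths $T_i$ are fixed, and $T=\sum_iT_i$. We observe independent i.i.d. samples $X_{i,1},\ldots,X_{i,n_i}$ from the $P_i$. Let $n$ be the average sample size.

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$, so that $z^2$ is the $1-\alpha$ quantile of $\chi^2_1$. The EL ball is

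$$\mathcal U=\Big\{\mathbf w>0:\ \sum_jw_{i,j}=1\text{ for all }i,\quad -2\sum_{i,j}\log(n_iw_{i,j})\le z^2\Big\}.$$

It is compact and convex. Lam and Qian's interval is the range over $\mathcal U$ of $Z(\mathbf w)$, the mean output when the variates are drawn from the data with weights $\mathbf w$.

To measure degeneracy, average $h$ over permutations of the variates within each input, and call the result $\bar h$. We call functions invariant under these permutations *symmetric*. The Hoeffding (1948) decomposition is

$$\bar h=Z^*+h^{(1)}+\cdots+h^{(T)}.$$

Here $h^{(k)}$ has *pure order* $k$: it is a sum of functions of $k$ variates, each having mean zero in every one of its arguments. The *order* of the model is the least $d$ with $h^{(d)}\neq0$. Lam and Qian's non-degeneracy assumption says exactly that $d=1$.

### 3.2. Main Procedure

A run is specified by an array $e=(j_{i,s})$ of data indices, one for each variate. Let $h_e$ be its output and $w_e=\prod_{i,s}w_{i,j_{i,s}}$. Let $\mathcal E$ be the set of arrays that use no observation twice. Conditioning on the absence of ties gives

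$$Z^\circ(\mathbf w)=\frac{\sum_{e\in\mathcal E}w_eh_e}{\sum_{e\in\mathcal E}w_e},\qquad \mathscr L=\min_{\mathcal U}Z^\circ,\qquad \mathscr U=\max_{\mathcal U}Z^\circ .$$

If every $T_i=1$, then $Z^\circ=Z$. In general the change is too small to affect the first-order theory.

**Proposition 1.** *Suppose Assumption 1 below holds, and $h$ is integrable also when some of its variates are repeated. Then $\sup_{\mathcal U}|Z-Z^\circ|=O_p(1/n)$.*

The sum over $\mathcal E$ can be replaced by simulation.

> **Algorithm 1: Tie-Free Empirical Likelihood**
>
> **Input:** The data, a level $1-\alpha$, a number of runs $R$ and a margin $\Delta_n\ge0$.
>
> **1. Simulation:** Draw $e_1,\ldots,e_R$ independently and uniformly from $\mathcal E$, and compute their outputs.
>
> **2. Optimization:** Find the minimum $\hat{\mathscr L}$ and maximum $\hat{\mathscr U}$ of $\sum_rw_{e_r}h_{e_r}/\sum_rw_{e_r}$ over $\mathcal U$.
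>
> **Output:** The CI $[\hat{\mathscr L}-\Delta_n,\hat{\mathscr U}+\Delta_n]$.

These programs are nonconvex in general. Like Lam and Qian's Theorem 7, our guarantees concern their global optimal values. Section 5.3 shows that replacing the objective by its linearization does not preserve the guarantees.

### 3.3. Statistical Guarantees

**Assumption 1.** The ratios $n_i/n$ are bounded away from zero as $n\to\infty$.

**Assumption 2.** $\mathbb E[h^2]<\infty$.

If $\bar h$ is constant, then $\mathscr L=\mathscr U=Z^*$. The first theorem covers every other model.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the model has order $d$. Then $\mathscr U-\mathscr L=O_p(n^{-d/2})$. If $d=1$, the coverage probability tends to $1-\alpha$. If $d\ge2$, then*

$$\liminf_{n\to\infty}P(\mathscr L\le Z^*\le\mathscr U)\ \ge\ \tanh^2(z\sqrt d),$$

*and this lower limit is also at least $1-\alpha/2$ when $z\ge3/2$. Consequently, for every $\alpha\le1/2$ and every $d$,*

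$$\liminf_{n\to\infty}P(\mathscr L\le Z^*\le\mathscr U)\ \ge\ 1-\alpha .$$

For example, the nominal 95% interval covers every degenerate model with asymptotic probability at least 98.4%.

For the uniform results, let $H_k$ be the monic Hermite polynomials orthogonal under $N(0,1)$, and let $x_k$ be the largest zero of $H_k$. Let $a_k(\lambda)$ and $b_k(\lambda)$ be the smallest and largest zeros of $H_{k+1}-\lambda H_k$. Put $\Gamma(x)=\Phi(x+z)-\Phi(x-z)$, and define

$$\kappa_{2k-1}=\Gamma(x_k),\qquad \kappa_{2k}=\inf_{\lambda\in\mathbb R}\big\{\Gamma(a_k(\lambda))+\Gamma(b_k(\lambda))\big\}.\tag{1}$$

Fix the input distributions. A *family* is a bounded subset $\mathcal H$ of a finite-dimensional space of square-integrable output functions. One example is the set of weighted averages of finitely many outputs. Another is the set of all $[0,1]$-valued outputs on finite input spaces.

**Theorem 2.** *Suppose Assumption 1 holds, $0<\alpha<1$ and $1\le D\le T$. Let $\Delta_n\ge0$, and if $D<T$ suppose that $n^{(D+1)/2}\Delta_n\to\infty$. Then every family satisfies*

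$$\liminf_{n\to\infty}\ \inf_{h\in\mathcal H}P(\mathscr L-\Delta_n\le Z^*\le\mathscr U+\Delta_n)\ \ge\ \kappa_D .\tag{2}$$

**Theorem 3.** *Suppose Assumption 1 holds and $n^{D/2}\Delta_n\to0$.*

*(a) If $T_1\ge D$ and $P_1$ is not a point mass, there is a family of bounded functions for which the infimum in (2) has upper limit at most $\kappa_D$.*

*(b) For every $\beta>0$, there is a family with finitely many binary inputs, equal sample sizes and all $T_i=1$, for which this upper limit is at most $\kappa_D+\beta$.*

Thus, with no margin, the worst-case coverage over models using $T$ variates is exactly $\kappa_T$. With $\Delta_n=n^{-\gamma}$ and $D/2<\gamma<(D+1)/2$, it is exactly $\kappa_D$ for each $D\le T$. Part (b) shows that, when the number of inputs is unrestricted, the constants are also sharp in the setting where our interval coincides with Lam and Qian's.

Since $z$ is arbitrary, (1) also gives the smallest threshold $z^2$ that achieves a prescribed uniform coverage.

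*Table 1. Values obtained from (1).*

| $D$ | 1 | 2 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|---|
| Worst-case coverage at nominal 95% | 0.950 | 0.946 | 0.830 | 0.590 | 0.354 | 0.185 |
| Threshold for uniform 95% coverage | 3.84 | 3.96 | 7.0 | 11.4 | 15.8 | 20.3 |

Because $x_k\sim2\sqrt k$, we have $\kappa_D=e^{-(1+o(1))D}$, and the required threshold is asymptotic to $2D$. Enlarging the threshold alone is therefore costly for long runs. With a margin $\Delta_n\gg n^{-3/2}$, however, the threshold 4 gives uniform 95% coverage for every fixed $m$ and $T$.

**Corollary 1.** *Theorem 1 holds for $[\hat{\mathscr L},\hat{\mathscr U}]$ if $R/n^d\to\infty$. Theorem 2 holds for Algorithm 1 if, in addition to its hypotheses, $R\Delta_n^2\to\infty$.*

## 4. Theory on Statistical Guarantees

Section 4.1 turns coverage into a question about Gaussian polynomials. Section 4.2 answers it for a fixed model, and Sections 4.3 and 4.4 treat the worst case. Throughout, $\xi$ is a standard Gaussian vector, $\eta$ is a standard Gaussian scalar, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2$ norm.

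### 4.1. Polynomial Approximation of Performance Measure

Put $t_{i,j}=n_iw_{i,j}-1$. For an output function $g$, define

$$U_g(\mathbf w)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}g_e\prod_{(i,j)\in e}(1+t_{i,j}).$$

Then $U_g=U_{\bar g}$, and

$$Z^\circ-Z^*=\frac{U_{h^{(1)}}+\cdots+U_{h^{(T)}}}{U_1}.\tag{3}$$

The interval covers $Z^*$ exactly when the numerator has a zero in $\mathcal U$.

We may take the input σ-fields to be countably generated. The mean-zero functions in $L^2(P_i)$ then have a finite or countable orthonormal basis of bounded functions $\phi_{i,l}$. Keep those with $l\le J$, and define vectors $\xi^n$ and $\theta(\mathbf w)$ by

$$\xi^n_{i,l}=n_i^{-1/2}\sum_j\phi_{i,l}(X_{i,j}),\qquad \theta_{i,l}(\mathbf w)=n_i^{-1/2}\sum_jt_{i,j}\phi_{i,l}(X_{i,j}).$$

The central limit theorem gives $\xi^n\Rightarrow\xi$.

**Proposition 2.** *Under Assumption 1, for fixed $J$, the set $\theta(\mathcal U)$ converges in probability, in Hausdorff distance, to $\{u:|u|\le z\}$.*

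A *chaos of degree $k$* is a linear combination of products $\prod_aH_{\nu_a}(x_a)$ with $\sum_a\nu_a=k$.

**Proposition 3.** *Suppose Assumption 1 holds and the ratios $n_i/n$ converge. Let $g_1,\ldots,g_D$ be symmetric, square-integrable and not all zero, with $g_k$ of pure order $k$. There are polynomials $f_J=\sum_{k=1}^Df_{J,k}$, with $\liminf_J\|f_J\|>0$, such that for every $\epsilon>0$,*

$$\lim_{J\to\infty}\limsup_{n\to\infty}P\Big(\sup_{\mathbf w\in\mathcal U}\Big|\sum_kn^{k/2}U_{g_k}(\mathbf w)-f_J(\xi^n+\theta(\mathbf w))\Big|>\epsilon\Big)=0 .$$

*Each $f_{J,k}$ is a chaos of degree $k$, and it vanishes if $g_k=0$.*

Excluding ties is what produces Hermite polynomials here, in place of ordinary powers. In particular, $f_J$ has mean zero. Coverage now depends on whether $f_J$ changes sign within distance $z$ of $\xi$. To absorb approximation errors, we use

$$\rho^f_\epsilon(x)=\max\big\{\operatorname{dist}(x,\{f\le-\epsilon\}),\ \operatorname{dist}(x,\{f\ge\epsilon\})\big\},$$

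where the distance to an empty set is infinite.

### 4.2. Sign Changes of a Single Chaos

**Theorem 4.** *For every $d\ge1$, $z>0$ and $\beta>0$, there is $\epsilon>0$ such that every chaos $f$ of degree $d$ with $\|f\|\ge1$, in any dimension, satisfies*

$$P(\rho^f_\epsilon(\xi)<z)\ge\tanh^2(z\sqrt d)-\beta .$$

*If $d\ge2$ and $z\ge3/2$, then $\epsilon$ can be chosen so that this probability is also at least $\Phi(z)$.*

A chaos of degree $d$ satisfies $x\cdot\nabla f-\sum_a\partial_a^2f=df$. This forces functions supported in a region where $f$ has constant sign to have large gradients. Applying that fact to a function of the distance to the boundary limits the mass lying deep inside the region.

### 4.3. Reduction to One Dimension

A sum of chaoses of different degrees satisfies no such equation. We use only its mean and its degree.

**Proposition 4.** *Let $f$ be a polynomial on $\mathbb R^q$ with $\mathbb Ef(\xi)=0$. There are random vectors $a,b$, jointly independent of $\eta$, such that*

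$$a+\eta b\sim N(0,I_q),\qquad |b|\le1,\qquad \mathbb E[f(a+\eta b)\mid a,b]=0\quad\text{a.s.}$$

Restricting $f$ to the line $s\mapsto a+sb$ does not increase its degree. Since $|b|\le1$, a sign change within distance $z$ in $s$ is also within distance $z$ in $\mathbb R^q$. Hence the worst case occurs in one dimension.

### 4.4. Evaluation of the Worst Case

**Proposition 5.** *Every nonzero univariate polynomial $p$ of degree at most $D$ with $\mathbb Ep(\eta)=0$ satisfies*

$$P\big(p\text{ takes both signs on }(\eta-z,\eta+z)\big)\ge\kappa_D .$$

*For every $\beta>0$, some such $p$ satisfies $P(p\text{ has a zero in }[\eta-z,\eta+z])\le\kappa_D+\beta$.*

Combining the last two propositions gives the bound behind Theorem 2.

**Theorem 5.** *For every $D\ge1$, $z>0$ and $\beta>0$, there is $\epsilon>0$ such that every polynomial $f$ of degree at most $D$, in any dimension, with $\mathbb Ef(\xi)=0$ and $\|f\|\ge1$, satisfies*

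$$P(\rho^f_\epsilon(\xi)<z)\ge\kappa_D-\beta .$$

## 5. Examples and Comparisons

The figures below are evaluations of limiting formulas at nominal level 95%, with no simulation error. The formulas for our interval follow from Proposition 2 and Lemma EC.3.

### 5.1. Squared Deviation from a Target

Take one input, uniform on $\{-1,1\}^q$, and $h(x_1,x_2)=x_1\cdot x_2$. Then $Z^*=|\mathbb EX|^2=0$ and the order is two.

With ties allowed, $Z(\mathbf w)=|\sum_jw_jX_j|^2$. This vanishes somewhere in $\mathcal U$ exactly when the EL statistic for the vector mean is at most $z^2$. By Owen (1990), the coverage tends to $P(\chi^2_q\le z^2)$. That is 85% for $q=2$ and 43% for $q=5$, and it tends to zero as $q$ grows.

Without ties, the limiting polynomial is $|x|^2-q$, and the coverage tends to $P\big(\big||\xi|-\sqrt q\big|\le z\big)$. This is 99.7% for $q=1$ and tends to 99.4% as $q$ grows.

Removing ties does not by itself repair the delta method. Center it at the tie-free estimate, and compute its standard error from the empirical influence function $2(x-\bar X)\cdot\bar X$. Its coverage tends to $P\big(\big||\xi|^2-q\big|\le2z|\xi|\big)$, which is 81% for $q=1$.

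### 5.2. A Nearly Degenerate Model

In the same example take $q=1$, and shift the input by $\mu/\sqrt n$. The limiting polynomial becomes $s^2+2\mu s-1$, with zeros $\delta$ and $-1/\delta$, where $2\mu=1/\delta-\delta$. The coverage is smallest near $\mu=2.6$, where it equals $\kappa_2\approx94.6\%$. Thus a squared mean already attains the worst case for $D=2$.

### 5.3. Comparison with Linearized Optimization

Take two inputs, each uniform on $\{-1,1\}$ and used once, with equal sample sizes and $h=x_1x_2$. The limiting polynomial is $x_1x_2$, so our coverage tends to $1-\alpha^2=99.75\%$.

Lam and Qian's basic algorithm optimizes the linearized objective and then evaluates $Z$ at the resulting weights. Write $\xi=r(\cos\omega,\sin\omega)$. By Proposition 2, the two limiting displacements are $\pm z(\sin\omega,\cos\omega)$. The scaled endpoints are therefore

$$\tfrac12(r^2+z^2)\sin2\omega\pm zr .$$

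They enclose zero with probability $\frac4\pi\mathbb E\arctan\min(r/z,z/r)\approx65\%$. Non-degeneracy is thus needed for the linearized procedure, even though the interval it approximates is valid without it.

## 6. Conclusion

With ties excluded, the chi-square calibrated EL interval is asymptotically valid for every fixed square-integrable simulation model. Near degeneracy its coverage can fall, and (1) gives the exact worst case together with the threshold that repairs it.

Our uniformity is over finite-dimensional families with fixed input distributions. We have not found the sharp constant for each individual vector of run lengths with $\max_iT_i<D$, and we do not claim that $\tanh^2(z\sqrt d)$ is optimal. We also leave open whether an efficient local optimization method retains the guarantees.

## References

Akhiezer NI (1965) *The Classical Moment Problem*. Oliver and Boyd.

Andrews I, Mikusheva A (2016) A geometric approach to nonlinear econometric models. *Econometrica* 84.

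Arcones MA, Giné E (1992) On the bootstrap of U and V statistics. *Ann. Statist.* 20.

Barton RR, Schruben LW (2001) Resampling methods for input modeling. *Proc. Winter Simulation Conference*.

Bei X, Navjeevan M (2026) Inference under first-order degeneracy. Preprint.

Borell C (1975) The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Cheng RCH, Holland W (1997) Sensitivity of computer simulation experiments to errors in input data. *J. Stat. Comput. Simul.* 57.

Drton M (2009) Likelihood ratio tests and singularities. *Ann. Statist.* 37.

Duchi JC, Glynn PW, Namkoong H (2021) Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.* 46.

Eldan R (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

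Eldan R, Koehler F, Zeitouni O (2022) A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182.

Funano K, Sakurai Y (2019) Concentration of eigenfunctions of the Laplacian on a closed Riemannian manifold. *Proc. Amer. Math. Soc.* 147.

Gromov M, Milman VD (1983) A topological application of the isoperimetric inequality. *Amer. J. Math.* 105.

He S, Lam H (2021) Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908.

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Jing BY, Yuan J, Zhou W (2008) Empirical likelihood for non-degenerate U-statistics. *Statist. Probab. Lett.* 78.

Klartag B (2018) Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* 28.

Lam H, Qian H (2017) Optimization-based quantification of simulation input uncertainty via empirical likelihood. arXiv:1707.05917.

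LeMinh T (2026) Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Matsushita Y, Otsu T (2021) Jackknife empirical likelihood: Small bandwidth, sparse network and high-dimensional asymptotics. *Biometrika* 108.

Maurer A, Pontil M (2018) Empirical bounds for functions with weak interactions. arXiv:1803.03934.

Menzel K (2021) Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Ming J, Ramdas A, Shen Y, Wang R, Waudby-Smith I (2026) Combining e-values using demi-supermartingales. arXiv:2603.10329.

Namkoong H (2026) Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Owen AB (1990) Empirical likelihood ratio confidence regions. *Ann. Statist.* 18.

Rubin H, Vitale RA (1980) Asymptotic distribution of symmetric statistics. *Ann. Statist.* 8.

Szegő G (1975) *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

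Wood ATA, Do KA, Broom BM (1996) Sequential linearization of empirical likelihood constraints with application to U-statistics. *J. Comput. Graph. Statist.* 5.

Zhu Y, Duchi JC (2026) Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

# Appendix: Proofs of Statements

We prove the results of Section 4 first and then deduce those of Section 3. Three classical facts are used.

**(F1) Anti-concentration** (Carbery and Wright 2001). There is an absolute constant $C$ such that every nonzero polynomial of degree at most $D$ satisfies $P(|f(\xi)|\le s\|f\|)\le CDs^{1/D}$ for $s>0$.

**(F2) Isoperimetry** (Borell 1975). If $P(\xi\in A)\ge\Phi(a)$, then $P(\operatorname{dist}(\xi,A)<s)\ge\Phi(a+s)$ for $s>0$.

**(F3) Quadrature** (Akhiezer 1965, Chapter 1; Szegő 1975, Chapter III). The $k$ zeros of $H_k$ are real and simple. They are the nodes of a quadrature rule for $N(0,1)$ that has positive weights and is exact through degree $2k-1$. The same holds for the $k+1$ zeros of $H_{k+1}-\lambda H_k$, with exactness through degree $2k$. As $\lambda$ runs through $\mathbb R$, $a_k(\lambda)$ increases continuously from $-\infty$ to $-x_k$, and $b_k(\lambda)$ increases continuously from $x_k$ to $\infty$.

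## EC.1. Proofs of Results in Section 4.1

Let $\hat U_g$ be $U_g$ with the average over $\mathcal E$ replaced by the average over $e_1,\ldots,e_R$. The first two lemmas refine estimates used by Lam and Qian for their linearization.

**Lemma EC.1.** *On $\mathcal U$,*

$$\sum_{i,j}\frac{t_{i,j}^2}{1+|t_{i,j}|}\le z^2,\qquad |t|\le B:=z+z^2,\qquad 1+t_{i,j}\ge e^{-1-z^2/2}.$$

*In particular, $U_1$ and $\hat U_1$ lie between two positive constants.*

*Proof.* Since $\sum t_{i,j}=0$, the likelihood constraint reads $\sum[t_{i,j}-\log(1+t_{i,j})]\le z^2/2$. For $s>-1$,

$$s-\log(1+s)=\int_0^s\frac{y}{1+y}\,dy\ge\frac{s^2}{2(1+|s|)}.$$

This gives the first bound. It implies $|t|^2\le z^2(1+|t|)$, and hence the second. Each summand of the constraint is at most $z^2/2$ and $t_{i,j}>-1$, which gives the third. ∎

**Lemma EC.2.** *If all Hoeffding components of $g$ have order at least $k$, then $\mathbb E\sup_{\mathcal U}U_g^2\le Cn^{-k}\|g\|^2$. For every $g\in L^2$, $\mathbb E\sup_{\mathcal U}(\hat U_g-U_g)^2\le C\|g\|^2/R$. The constants do not depend on $g$, $n$ or $R$.*

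*Proof.* For a set $S$ of observation indices, put $t_S=\prod_{a\in S}t_a$ and $A_S=|\mathcal E|^{-1}\sum_{e\supseteq S}g_e$. Then $U_g=\sum_St_SA_S$, and $\sum_St_S^2=\prod_a(1+t_a^2)\le e^{B^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sup_{\mathcal U}U_g^2\le e^{B^2}\sum_S\mathbb EA_S^2=\frac{e^{B^2}}{|\mathcal E|^2}\sum_{e,e'}2^{|e\cap e'|}\,\mathbb E[g_eg_{e'}].$$

If $e$ and $e'$ share fewer than $k$ observations, conditioning on the shared ones shows that $\mathbb E[g_eg_{e'}]=0$. The remaining pairs form a fraction $O(n^{-k})$ of all pairs, and each contributes at most $2^T\|g\|^2$.

For the second claim, let $\hat A_S$ be the sample version of $A_S$. Given the data, it is an average of $R$ independent terms with mean $A_S$. Each run contains $2^T$ sets $S$, so $\sum_S\mathbb E(\hat A_S-A_S)^2\le2^T\|g\|^2/R$. Apply the Cauchy–Schwarz inequality as before. ∎

**Proof of Proposition 2.** Write $\theta=M^\top t$. The column $(i,l)$ of $M$ has entries $n_i^{-1/2}\phi_{i,l}(X_{i,j})$ in sample $i$ and zeros elsewhere. All entries are $O(n^{-1/2})$, and $M^\top M\to I$ in probability.

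Fix $0<\epsilon<z$. Split a feasible $t$ as $t'+t''$, where $t''$ contains the entries exceeding $\epsilon$ in absolute value. Lemma EC.1 gives $|t'|^2\le z^2(1+\epsilon)$ and $\sum|t''_{i,j}|\le B^2/\epsilon$. Therefore

$$\sup_{\mathcal U}|\theta|\le z\sqrt{1+\epsilon}+o_p(1).$$

Conversely, center each column of $M$ within its sample to obtain $\tilde M$. For $|u|\le z-\epsilon$, put $t=\tilde Mu$. Its entries are $O(n^{-1/2})$ and sum to zero within each sample. Uniformly in $u$,

$$-2\sum\log(1+t_{i,j})=|u|^2+o_p(1),\qquad M^\top t=u+o_p(1).$$

All these weights are thus feasible with probability tending to one. Let $\epsilon\downarrow0$. ∎

**Lemma EC.3.** *Let $g$ be a product in which $\phi_{i,l}$ is applied to $\nu_{i,l}$ variates of input $i$, with a different variate for every factor. Put $k_i=\sum_l\nu_{i,l}$. Then, uniformly on $\mathcal U$,*

$$\Big(\prod_in_i^{k_i/2}\Big)U_g=\prod_{i,l}H_{\nu_{i,l}}(\xi^n_{i,l}+\theta_{i,l})+o_p(1).$$

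*Proof.* We use a weighted form of the expansion of Rubin and Vitale (1980). The left side and the product on the right both factor over the inputs, so consider one input and drop the index $i$. Let $l_1,\ldots,l_k$ be the indices of its factors. Put $y_s(j)=(1+t_j)\phi_{l_s}(X_j)/\sqrt n$ for $s\le k$, and $y_s(j)=(1+t_j)/n$ for $k<s\le T$. Up to a deterministic factor tending to one, the left side is

$$\sum_{j_1,\ldots,j_T\text{ distinct}}\ \prod_sy_s(j_s)=\sum_\pi\prod_{Q\in\pi}\Big[(-1)^{|Q|-1}(|Q|-1)!\sum_j\prod_{s\in Q}y_s(j)\Big].\tag{EC.1}$$

This identity is Möbius inversion over the partitions $\pi$ of $\{1,\ldots,T\}$. Uniformly on $\mathcal U$, the inner sums behave as follows.

- A singleton $s\le k$ gives $\xi^n_{l_s}+\theta_{l_s}=O_p(1)$, and a singleton $s>k$ gives 1.
- A pair $s,s'\le k$ gives $\mathbf 1\{l_s=l_{s'}\}+o_p(1)$, because $\sum_j|(1+t_j)^2-1|=O(\sqrt n)$.
- Every other block gives $O(n^{-1/2})$, because the $t_j$ and the basis functions are bounded.

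What remains is a sum over partial matchings of equal indices, with a factor $-1$ for each pair. This is the explicit formula for the stated product of Hermite polynomials. ∎

**Proof of Proposition 3.** Expand each $g_k$ in products of basis functions. Only products with exactly $k$ nonconstant factors occur. Let $c_\nu$ be the sum of the coefficients of the products of type $\nu$. By symmetry, products of the same type have equal coefficients, so some $c_\nu$ is nonzero. With $r_i=\lim n_i/n$, set

$$f_J(x)=\sum_\nu c_\nu\prod_ir_i^{-k_i/2}\prod_{i,l}H_{\nu_{i,l}}(x_{i,l}),$$

summing over the types that use only $l\le J$. By orthogonality, $\|f_J\|$ is nondecreasing in $J$ and eventually positive.

Let $g_{k,J}$ be the corresponding truncation of $g_k$. Lemma EC.3 gives $\sum_kn^{k/2}U_{g_{k,J}}=f_J(\xi^n+\theta)+o_p(1)$ uniformly. Lemma EC.2 gives $\mathbb E\sup_{\mathcal U}n^kU_{g_k-g_{k,J}}^2\le C\|g_k-g_{k,J}\|^2$, which tends to zero as $J\to\infty$. ∎

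## EC.2. Proof of Results in Section 4.2

**Proof of Theorem 4.** Let $0<\epsilon<1$, $\rho(x)=\operatorname{dist}(x,\{f\le-\epsilon\})$ and $S=\sinh(z\sqrt d)$. Define

$$\varphi=\frac{\sinh(\sqrt d\,\min\{\rho,z\})}{S},\qquad \psi=\frac{\varphi^2}{\max\{f+2\epsilon,\epsilon\}}.$$

Both functions vanish on $\{f\le-\epsilon\}$. Both are bounded and locally Lipschitz, with gradients of at most polynomial growth. Almost everywhere on $\{f>-\epsilon\}$,

$$\nabla f\cdot\nabla\psi=\frac{2\varphi\,\nabla\varphi\cdot\nabla f}{f+2\epsilon}-\frac{\varphi^2|\nabla f|^2}{(f+2\epsilon)^2}\le|\nabla\varphi|^2 .$$

Gaussian integration by parts and the eigenfunction equation now give

$$d\,\mathbb E[f\psi]=\mathbb E[\nabla f\cdot\nabla\psi]\le\mathbb E|\nabla\varphi|^2.\tag{EC.2}$$

We have $f\psi=\varphi^2-2\epsilon\psi$. Moreover, $2\epsilon\psi\le2$ everywhere, and $2\epsilon\psi\le2\sqrt\epsilon$ where $|f|>\sqrt\epsilon$. Hence $\mathbb E[f\psi]\ge\mathbb E\varphi^2-\delta$, where

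$$\delta=2P(|f|\le\sqrt\epsilon)+2\sqrt\epsilon .$$

By (F1), $\delta\to0$ as $\epsilon\to0$, uniformly in $f$ and the dimension.

Since $\rho$ is 1-Lipschitz, $|\nabla\varphi|^2\le d(\varphi^2+S^{-2})$ almost everywhere on $\{0<\rho<z\}$. Off this set the gradient vanishes almost everywhere, and $\varphi=1$ on $\{\rho\ge z\}$. Substitution in (EC.2) gives

$$P(\rho\ge z)\le\delta+S^{-2}\big[P(f>-\epsilon)-P(\rho\ge z)\big].$$

Thus $P(\rho\ge z)\le\delta+P(f>-\epsilon)/\cosh^2(z\sqrt d)$. Add the same bound for $-f$, and use $P(f>-\epsilon)+P(f<\epsilon)\le1+\delta$. We obtain

$$P(\rho^f_\epsilon\ge z)\le\cosh^{-2}(z\sqrt d)+3\delta,$$

which proves the first claim.

For $d\ge2$ we have $\cosh^{-2}(\tfrac32\sqrt d)<0.056$, whereas $1-\Phi(3/2)>0.066$. So $P(\rho^f_\epsilon<3/2)\ge\Phi(3/2)$ for small $\epsilon$, uniformly in $f$. The function $\rho^f_\epsilon$ is 1-Lipschitz, and (F2) gives the second claim. ∎

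## EC.3. Proofs of Results in Sections 4.3 and 4.4

**Proof of Proposition 4.** The case $q=1$ is immediate, so let $q\ge2$. For positive semidefinite $\Sigma$, put $F(a,\Sigma)=\mathbb Ef(a+\Sigma^{1/2}\xi)$. This is a polynomial in the entries of $a$ and $\Sigma$.

Fix $0<\delta<1$ and start from $(a,\Sigma)=(0,I)$. Repeat the following step as long as $\Sigma$ has at least two eigenvalues of size at least $\delta$, counted with multiplicity. In the span of the corresponding eigenvectors, choose measurably a unit vector $u$ orthogonal to $\nabla_aF(a,\Sigma)$. With a fresh standard normal $\zeta$, update

$$a\leftarrow a+\sqrt\delta\,\zeta u,\qquad \Sigma\leftarrow\Sigma-\delta uu^\top .$$

The choice of $u$ preserves $0\preceq\Sigma\preceq I$. The trace drops by $\delta$ at each step, so there are at most $q/\delta$ steps.

Averaging the updated Gaussian law over $\zeta$ returns $N(a,\Sigma)$. Consequently the mixture of these laws is $N(0,I)$ at every stage, and $F(a,\Sigma)$ is a martingale starting from zero. By Jensen's inequality, the moments of $|a|$ are bounded by those of $|\xi|$.

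In the Taylor expansion of an increment of $F$, the term of order $\sqrt\delta$ vanishes by the choice of $u$. The increment is therefore at most $C_f\delta(1+|a|+|\zeta|)^{\deg f}$ in absolute value. Orthogonality of martingale increments shows that the final state $(a_\delta,\Sigma_\delta)$ satisfies

$$\mathbb EF(a_\delta,\Sigma_\delta)^2\le(q/\delta)\,O(\delta^2)=O(\delta).$$

The final states are tight, so they have a subsequential weak limit $(a,\Sigma)$ as $\delta\to0$. By continuity, $F(a,\Sigma)=0$ almost surely, the second largest eigenvalue of $\Sigma$ is zero, and the mixture of the laws $N(a,\Sigma)$ is $N(0,I)$. Write $\Sigma=bb^\top$. Then $|b|\le1$ because $\Sigma\preceq I$. ∎

**Proof of Proposition 5.** Call a real zero of odd multiplicity a *crossing*, and let $\Psi(p)$ be the probability in the first claim. It is the probability that $\eta$ lies within distance $z$ of a crossing. Note that $\Gamma$ is even and decreases on $[0,\infty)$.

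*Lower bound for $D=2k-1$.* Suppose $p$ has no crossing in $[-x_k,x_k]$. Its values at the zeros of $H_k$ are then all nonnegative or all nonpositive. By (F3) and $\mathbb Ep(\eta)=0$, they all vanish. None of these zeros is a crossing, so $p$ has at least $2k$ zeros counted with multiplicity, a contradiction. Hence $\Psi(p)\ge\Gamma(x_k)$.

*Lower bound for $D=2k$.* Letting $\lambda\to-\infty$ in (1) shows that $\kappa_{2k}\le\Gamma(x_k)$. We may therefore assume that there is no crossing in $[-x_k,x_k]$. Since $p$ has mean zero, it has a crossing somewhere. After a reflection if necessary, let $s_2$ be the smallest crossing above $x_k$, and choose $\lambda$ with $b_k(\lambda)=s_2$.

If there were no crossing in $[a_k(\lambda),s_2)$, then (F3) would force $p$ to vanish at all $k+1$ nodes, with even multiplicity at the first $k$. This would give $2k+1$ zeros, which is impossible. So there is a crossing $s_1\in[a_k(\lambda),-x_k)$.

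If the open intervals of radius $z$ about $s_1$ and $s_2$ overlap, their union contains $(-z,z)$, and $\Psi(p)\ge\Gamma(0)\ge\kappa_{2k}$. Otherwise,

$$\Psi(p)\ge\Gamma(s_1)+\Gamma(s_2)\ge\Gamma(a_k(\lambda))+\Gamma(b_k(\lambda))\ge\kappa_{2k}.$$

*Sharpness.* For $D=2k-1$, put $b=x_k$, $g=H_k/(s-b)$ and $r_\delta=g^2+\delta$. For $D=2k$, choose a nearly optimal $\lambda$ in (1), write $a=a_k(\lambda)$ and $b=b_k(\lambda)$, and put

$$g=\frac{H_{k+1}-\lambda H_k}{(s-a)(s-b)},\qquad r_\delta=(s-a)(g^2+\delta).$$

In either case $r_0$ has degree $D-1$, is positive at $b$, and vanishes at every other node. By (F3), $\mathbb Er_0(\eta)>0$ and

$$y_\delta:=\frac{\mathbb E[\eta\,r_\delta(\eta)]}{\mathbb E[r_\delta(\eta)]}\to b\qquad\text{as }\delta\downarrow0 .$$

The polynomial $p=(s-y_\delta)r_\delta$ has degree $D$ and mean zero. For small $\delta>0$, its only real zeros are $y_\delta$ and, in the even case, $a$. The probability in the second claim is thus at most $\Gamma(y_\delta)$ or $\Gamma(a)+\Gamma(y_\delta)$, respectively. ∎

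**Proof of Theorem 5.** Let $\mathcal P$ be the compact set of univariate polynomials of degree at most $D$ with mean zero and norm one. Let $\Psi_\delta(p)$ be the probability that $p$ takes a value above $\delta$ and a value below $-\delta$ on $(\eta-z,\eta+z)$.

By Fatou's lemma, $\Psi_\delta$ is lower semicontinuous on $\mathcal P$. As $\delta\downarrow0$, it increases to $\Psi\ge\kappa_D$. The open sets $\{\Psi_\delta>\kappa_D-\beta/2\}$ therefore form an increasing cover of $\mathcal P$. Fix $\delta>0$ for which this set is all of $\mathcal P$.

Take $(a,b)$ from Proposition 4, and let $N$ be the norm of the mean-zero polynomial $s\mapsto f(a+sb)$. Conditioning on $(a,b)$ and using $|b|\le1$ gives

$$P(\rho^f_\epsilon(\xi)<z)\ge\kappa_D-\beta/2-P(N<\epsilon/\delta).$$

On $\{N<\epsilon/\delta\}$, Chebyshev's inequality gives $|f(a+\eta b)|\le2\epsilon/\delta$ with conditional probability at least $3/4$. By (F1),

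$$P(N<\epsilon/\delta)\le\tfrac43CD(2\epsilon/\delta)^{1/D}.$$

This is below $\beta/2$ for an $\epsilon$ depending only on $D$, $z$ and $\beta$. ∎

## EC.4. Proofs of Proposition 1, Theorems 1–3 and Corollary 1

By passing to subsequences, we may assume that the ratios $n_i/n$ converge.

**Lemma EC.4.** *Let $g_k$ and $f_J$ be as in Proposition 3. Let $W_n$ be continuous on $\mathcal U$, with $W_n=\sum_kn^{k/2}U_{g_k}+o_p(1)$ uniformly. Then, for every $\epsilon>0$,*

$$\liminf_nP(W_n\text{ has a zero in }\mathcal U)\ge\liminf_JP\big(\rho^{f_J}_\epsilon(\xi)<z\big).$$

*Proof.* Fix $J$. If $\rho^{f_J}_\epsilon(\xi^n)<z$, there are $u_\pm$ with $|u_\pm|<z$ and $\pm f_J(\xi^n+u_\pm)\ge\epsilon$. By Proposition 2 and tightness of $\xi^n$, outside an event of vanishing probability there are then $\mathbf w_\pm\in\mathcal U$ with $\pm f_J(\xi^n+\theta(\mathbf w_\pm))\ge\epsilon/2$.

If also $\sup_{\mathcal U}|W_n-f_J(\xi^n+\theta)|<\epsilon/2$, then $W_n$ takes both signs on the convex set $\mathcal U$ and has a zero there. The set $\{\rho^{f_J}_\epsilon<z\}$ is open. Apply the portmanteau theorem as $n\to\infty$, and then Proposition 3 as $J\to\infty$. ∎

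Since $\liminf_J\|f_J\|>0$, Theorems 4 and 5 apply to all large $J$ with a common $\epsilon$, after rescaling.

**Proof of Proposition 1.** We have $Z-Z^\circ=\sum_{e\notin\mathcal E}w_e(h_e-Z^\circ)$. By Lemma EC.1, $w_e\le C\prod_in_i^{-T_i}$ and $\sup_{\mathcal U}|Z^\circ|=O_p(1)$. Arrays with a tie form a fraction $O(1/n)$ of all arrays, and $\mathbb E|h_e|$ is bounded. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** The bound on the length follows from (3) and Lemmas EC.1 and EC.2. Lemma EC.2 also gives, uniformly,

$$W_n:=n^{d/2}U_{h-Z^*}=n^{d/2}U_{h^{(d)}}+o_p(1).$$

Coverage is the event that $W_n$ has a zero, and each associated $f_J$ is a chaos of degree $d$. For $d\ge2$, Lemma EC.4 and Theorem 4 give both stated lower bounds.

For $d=1$, Lemma EC.4 and Theorem 5 give the lower bound $\kappa_1=1-\alpha$. For the upper bound, write $f_J(x)=c_J\cdot x$. When the approximation error is at most $\epsilon$, coverage implies $|c_J\cdot\xi^n|\le z|c_J|+\epsilon+o_p(1)$ by Proposition 2. Letting $n\to\infty$, $J\to\infty$ and $\epsilon\to0$ in turn bounds the upper limit by $1-\alpha$.

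It remains to prove the last assertion for $d\ge2$. The condition $\alpha\le1/2$ implies $z>0.67$, and the case $z\ge3/2$ is already settled. Consider the ratio

$$\frac{\cosh^{-2}(\sqrt2z)}{2(1-\Phi(z))}.$$

Its logarithmic derivative is $\Phi'(z)/(1-\Phi(z))-2\sqrt2\tanh(\sqrt2z)$, a difference of two increasing functions. On $[0.67,1.5]$ the first is below $1.94$ and the second is above $2.08$, so the ratio decreases. At $z=0.67$ it is below $0.455/0.502<1$. Hence $\tanh^2(z\sqrt d)\ge1-\alpha$ on this range. ∎

**Proof of Theorem 2.** Take any sequence $h_n\in\mathcal H$, and put $V_n=\sum_{k\le D}U_{h_n^{(k)}}$. The terms of (3) with $k>D$ are absent if $D=T$. Otherwise, by Lemmas EC.1 and EC.2, they contribute $O_p(n^{-(D+1)/2})=o_p(\Delta_n)$ uniformly. It therefore suffices to bound from below the probability that $V_n$ has a zero.

Let $s_n^2=\sum_{k\le D}n^{-k}\|h_n^{(k)}\|^2$. If $s_n=0$, then $V_n=0$. Otherwise put $g_{n,k}=n^{-k/2}h_n^{(k)}/s_n$. These functions lie in fixed finite-dimensional spaces, and $\sum_k\|g_{n,k}\|^2=1$. Every subsequence thus has a further subsequence along which they converge to limits $g_k$ that are not all zero. Along it, Lemma EC.2 gives, uniformly,

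$$V_n/s_n=\sum_{k\le D}n^{k/2}U_{g_k}+o_p(1).$$

The associated $f_J$ have mean zero and degree at most $D$. Lemma EC.4 and Theorem 5 give the lower limit $\kappa_D$. ∎

**Proof of Theorem 3.** Fix $\beta>0$. Take $p=\sum_{k=1}^Dp_kH_k$ from the second part of Proposition 5 with $\beta/2$ in place of $\beta$, scaled so that all $|p_k|\le1$.

(a) Let $\phi$ be bounded, with mean zero and variance one under $P_1$. Let $g_k$ be the product of $\phi$ over the first $k$ variates of input 1. Take

$$\mathcal H=\Big\{\sum_{k=1}^Dc_kg_k:\ |c_k|\le1\Big\},\qquad h_n=\sum_{k=1}^Dp_kn_1^{(k-D)/2}g_k\in\mathcal H .$$

Then $Z^*=0$, and Lemma EC.3 gives $n_1^{D/2}U_{h_n}=p(\xi^n+\theta)+o_p(1)$ uniformly, with $\xi^n$ and $\theta$ the scalar coordinates belonging to $\phi$.

Coverage implies $\min_{\mathcal U}|U_{h_n}|\le C\Delta_n$. Since $n^{D/2}\Delta_n\to0$, Proposition 2 then gives $\min_{|u|\le z}|p(\xi^n+u)|\le o_p(1)$. By the portmanteau theorem, the upper limit of the coverage is at most

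$$P\Big(\min_{|u|\le z}|p(\eta+u)|=0\Big)\le\kappa_D+\beta/2 .$$

The family does not depend on $\beta$, so (a) follows.

(b) Let the $m$ inputs be uniform on $\{-1,1\}$. Put

$$g_k(x)=m^{-k/2}\sum_{i_1,\ldots,i_k\text{ distinct}}x_{i_1}\cdots x_{i_k},\qquad f_m=\sum_kp_kg_k ,$$

and define $\mathcal H$ and $h_n$ as in (a). Then $n^{D/2}U_{h_n}=f_m(\xi^n+\theta)$. As before, the upper limit of the coverage is at most $P(\min_{|u|\le z}|f_m(\xi+u)|=0)$.

Put $y=(\xi+u)/\sqrt m$. As $m\to\infty$, we have $\sum_iy_i^2\to1$ and $\sum_i|y_i|^r\to0$ for $r\ge3$, in probability and uniformly in $|u|\le z$. Identity (EC.1) gives, uniformly,

$$f_m(\xi+u)=p\Big(\sum_iy_i\Big)+o_p(1).$$

The sum $\sum_iy_i$ differs by at most $z$ from the standard normal variable $m^{-1/2}\sum_i\xi_i$. The last probability is therefore at most $\kappa_D+\beta$ for large $m$. ∎

**Proof of Corollary 1.** The objective in Algorithm 1, minus $Z^*$, equals $\hat U_{h-Z^*}/\hat U_1$. Its denominator lies between positive constants. By Lemma EC.2, its numerator differs from $U_{h-Z^*}$ by $O_p(R^{-1/2})$, uniformly on $\mathcal U$ and along any sequence in a family.

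If $R/n^d\to\infty$, this difference changes $W_n$ in the proof of Theorem 1 by $o_p(1)$. If $R\Delta_n^2\to\infty$, it is $o_p(\Delta_n)$ and is absorbed by the margin in the proof of Theorem 2. ∎
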